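# Chattering in a constrained and non-smooth hydrothermal problem with two plants

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Hydrothermal optimization; Fuller phenomenon

**Abstract.** The optimal discharge of one pumped-storage plant is known to be continuous under convexity conditions. We show that this fails for two variable-head plants in cascade, even with quadratic fuel cost, constant inflow and affine demand. We assume that the upper head is more than twice as sensitive to volume as the lower one, that the capacities and horizon satisfy explicit conditions, and that the boundary data are close to those of a certain constant-discharge schedule. At a critical slope of the demand, that schedule is the only optimum for its own data. For all other nearby data, every optimum starts and stops the lower plant infinitely often, so no piecewise $C^1$ minimizer exists. If the slope is steeper by a small factor $1+\delta$, every optimum has at least $c\,\delta^{-1/2}$ discontinuities in its discharge.

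## 1. Introduction

Bayón, Grau, Ruiz and Suárez [1] studied a system formed by a thermal plant and one pumped-storage plant. Their problem is

$$\min_z\int_0^T\Psi\big[P_d(t)-H(t,z,z')\big]\,dt=\min_z\int_0^T L(t,z,z')\,dt,\qquad z(0)=0,\quad z(T)=b,$$

over piecewise $C^1$ functions, with bounds on $H$. Here $\Psi$ is the fuel cost, $P_d$ the demand, $z$ the discharged volume and $H$ the hydraulic power. In their application $\Psi$ is quadratic and

$$H=\begin{cases}B(S_0+it-z)\,z' & \text{if } z'>0,\\ Mz' & \text{if } z'\le 0,\end{cases}\tag{1.1}$$

where $i$ is the inflow. They construct solutions by concatenating extremal arcs. For the problem without power bounds they obtain the following *smooth transition*.

**Theorem 1** ([1]). *Let $L$ and $L_z$ be continuous, and let $L_{z'}$ be strictly increasing in $z'$ and continuous except for a jump at $z'=0$. Then the derivative of a minimizer is continuous, and it changes sign only through an interval of shut-down.*

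The same authors later treated bang-singular-bang operation of a fixed-head plant [2] and coordinate descent for non-smooth hydrothermal problems [3]. Korobeinikov et al. [4] found bang-bang optima when maximizing the profit of a cascade. For several plants one should therefore expect some jumps. One may still hope that simple data produce few of them, so that the concatenation of arcs remains possible.

We show that this is already false for two plants of type (1.1). Under the hypotheses of Section 2, and for boundary data near certain reference data, the behavior changes at an explicit slope of the demand.

- At or slightly below the critical steepness, and with exactly the reference data, the only solution has constant discharges (Theorem 4).
- At the critical slope, and with any other nearby data, every solution has infinitely many starts and stops (Theorem 5).
- If the slope is steeper by a small factor $1+\delta$, no run or stop of the lower plant in the middle third of the horizon lasts longer than $C\sqrt\delta$ (Theorem 6).

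All three statements concern global minimizers.

Accumulation of optimal switchings was discovered by Fuller [5], and its general theory is developed by Zelikin and Borisov [6]. The sign argument in Theorem 5 follows the classical analysis of junctions, and the variation in Theorem 6 is Kelley's test; see [7] for both. We also use Carathéodory's device of subtracting a total derivative, and a flat parametrization in the sense of [8]. To our knowledge, neither chattering nor an unbounded number of switchings under affine demand had been established for this hydrothermal model. The main new tool is an exact decomposition of the fuel cost (Lemma 1).

## 2. Mathematical statement of the problem

Let $z_1,z_2$ be the volumes discharged by the upper and lower plants, and put $u=z_1'$, $v=z_2'$. The upper reservoir has constant inflow $i>0$ and discharges into the lower one. The production coefficients, which we call heads, are

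$$x=A_1+B_1(it-z_1),\qquad y=A_2+B_2(z_1-z_2).$$

With $s^\pm=\max\{\pm s,0\}$, model (1.1) gives

$$H_1=xu^+-M_1u^-,\qquad H_2=yv^+-M_2v^-,\qquad H=H_1+H_2 .$$

We impose $\underline H_j\le H_j\le\overline H_j$, where $\underline H_j\le0<\overline H_j$. We take $P_d\ge\overline H_1+\overline H_2$, so that the thermal power is automatically nonnegative.

For $\Psi(P)=c_1+c_2P+c_3P^2$ with $c_3>0$, it is equivalent to minimize $\frac12\int(D-H)^2$, where $D=P_d+c_2/(2c_3)$. We consider affine demands with slope

$$P_d'=-(1+\delta)\,\frac{(B_1i)^2}{B_2},$$

and call the slope with $\delta=0$ *critical*. Choose the units of volume and power so that $B_2=B_1i=1$, and write $k=B_1/B_2$. Then

$$x'=1-ku,\qquad y'=u-v,\qquad D=(1+\delta)\tau,\qquad \tau:=\theta-t,\tag{2.1}$$

with a constant $\theta>T$. Our problem $(P)$ is

$$\min_{z\in\Theta}F(z)=\min_{z\in\Theta}\frac12\int_0^T(D-H)^2dt,$$

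$$\Theta=\{z\in \mathrm{Lip}([0,T];\mathbb R^2)\mid z(0)=0,\ z(T)=b,\ \underline H_j\le H_j\le\overline H_j\ \text{a.e.}\}.$$

Assume $k>2$, and put $\beta=2/(k+2)<1/2$. The *reference schedule* is $z^*(t)=(\beta t,2\beta t)$, with data $A^*=((1-2\beta)\theta,\beta\theta)$ and $b^*=z^*(T)$. Its heads and powers are

$$x^*=(1-2\beta)\tau,\qquad y^*=\beta\tau,\qquad H_1^*=(1-2\beta)y^*,\qquad H_2^*=2\beta y^*.$$

Throughout the paper we assume that some compact rectangle $R\subset(0,M_1)\times(0,M_2)$ contains the reference heads and satisfies the following.

**(H1)** For $A$ near $A^*$, every schedule obeying the power bounds has $(x,y)\in R$ on $[0,T]$.

**(H2)** On $[0,T]\times R$,

$$2\beta y<\overline H_2<y<\overline H_1,\qquad (x+2y-\tau)^2<4(M_1-x)(\tau-\overline H_1-\overline H_2).$$

In particular $0<H_j^*<\overline H_j$. The hypotheses can be met for every $k>2$. It suffices to take

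$$M_j>A_j^*,\qquad 2\beta^2\theta<\overline H_2<\beta\theta<\overline H_1<\theta-\overline H_2,$$

then a small rectangle centered at $A^*$, and then $T$ small. Section 5 gives a numerical instance.

We measure deviations from the reference by

$$X=x-x^*,\qquad Y=y-y^*,\qquad I=X+2Y=x+2y-\tau,\qquad \rho=|I|^{1/2}+|Y|.$$

The number

$$\varepsilon=\max\{\rho(0),\rho(T)\}$$

is a continuous function of the data $(A,b)$ and vanishes only at $(A^*,b^*)$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, these constants and all smallness thresholds depend only on $k,\theta,T,M_j,R$ and the power bounds. By (H1), $u$ and $v$ are uniformly bounded, so $x,y,I,Y$ are uniformly Lipschitz.

## 3. Resolution of the problem near the reference schedule

### 3.1. Decomposition of the cost

Put

$$G=xu+yv,\qquad S=G-y,\qquad \ell=G-H=(M_1-x)u^-+(M_2-y)v^-\ge0 .$$

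Substituting $v=1+(S-xu)/y$ in $I'=2-(k-2)u-2v$ gives

$$\tfrac12\,yI'=u\,(I-Y/\beta)-S.\tag{3.1}$$

Also $xu\ge S+y-\overline H_2$, so (H2) gives

$$u\ge c-C|S|.\tag{3.2}$$

**Lemma 1.** *Let $Q=X^2/(4k)+Y^2/2$ and*

$$\Lambda=\tfrac12S^2+\tfrac14uI^2+\ell(D-G)+\tfrac12\ell^2,\qquad \Gamma=Q-\tfrac12\tau I(u-\beta).$$

*There is a polynomial $W_\delta(t,x,y)$ such that, along every admissible schedule,*

$$\tfrac12(D-H)^2=\Lambda+\delta\Gamma+\frac{d}{dt}W_\delta .\tag{3.3}$$

*For small $|\delta|$,*

$$\Lambda\ge c\,(S^2+I^2+\ell),\qquad|\Gamma|\le C\rho^2.\tag{3.4}$$

**Proof.** Since $G=(x+y)u-yy'$,

$$\tfrac12(\tau-G)^2=\tfrac12S^2-(\tau-y)(x+y)u+(\tau-y)yy'+\tfrac12(\tau^2-y^2).$$

Now $4(\tau-y)(x+y)=(x+\tau)^2-I^2$ and $(x+\tau)'=-ku$. Therefore

$$\tfrac12(\tau-G)^2=\tfrac12S^2+\tfrac14uI^2+\left[\frac{(x+\tau)^3}{12k}+\frac{\tau y^2}{2}-\frac{y^3}{3}-\frac{\tau^3}{6}\right]'.$$

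Next, $u=\beta-X'/k$, $\;y'=Y'-\beta$ and $1-\beta=k\beta/2$ give

$$G-\beta\tau=\beta I-\tfrac12\beta\tau I'-Q'+\tfrac12I(u-\beta).$$

Hence

$$-\tau(G-\beta\tau)=\Gamma+\big[\tfrac12\beta\tau^2I+\tau Q\big]'.$$

Up to a polynomial in $t$, the integrand $\frac12(D-H)^2$ equals

$$\tfrac12(\tau-G)^2-\delta\tau(G-\beta\tau)+\ell(D-G)+\tfrac12\ell^2.$$

This proves (3.3).

We have $G\le\overline H_1+\overline H_2$. For small $|\delta|$, the last inequality in (H2) therefore gives $\ell(D-G)\ge\frac14u^-I^2+c\ell$. Thus $\Lambda\ge\frac12S^2+\frac14u^+I^2+c\ell$. If $|S|$ is below a suitable constant, then $u\ge c$ by (3.2). Otherwise $S^2\ge cI^2$, because $I$ is bounded. The first estimate in (3.4) follows. The second follows from $X=I-2Y$. $\square$

**Lemma 2.** *If an admissible schedule has $\rho\le m$ at both ends of an interval $J$, then*

$$\int_J\rho^4\le C\int_J(S^2+I^2)+Cm^5.$$

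**Proof.** Multiply (3.1) by $Y^3$ and integrate by parts:

$$\frac1\beta\int_JuY^4=\int_J(uI-S)Y^3+\frac12\int_JI\,(yY^3)'-\frac12\big[yIY^3\big]_{\partial J}.$$

Using (3.2) and the boundedness of $Y$ and $Y'$, we obtain

$$\int_JY^4\le C\int_J(|I|+|S|)Y^2+Cm^5.$$

Young's inequality and $\rho^4\le8(I^2+Y^4)$ finish the proof. $\square$

**Lemma 3.** *There are $m_0>0$ and $N_0\ge1$ with the following property. Let $0\le m\le m_0$, and let $J\subset[0,T]$ be an interval with $|J|\ge N_0m$. Any heads prescribed at the ends of $J$ with $\rho\le m$ can be joined by a schedule that obeys the power bounds and satisfies*

$$\int_J(\Lambda+\delta\Gamma)\le C(m^5+|\delta|m^3).$$

**Proof.** For $m=0$ use the reference schedule. Otherwise replace $(t,x,y)$ by the coordinates

$$\sigma=x+\tau,\qquad I,\qquad w=\frac{I-Y/\beta}{y}=\frac xy-\frac{k-2}{2}.$$

The inverse change is

$$y=\frac{\sigma+I}{k+2w},\qquad x=y\Big(w+\frac k2-1\Big),\qquad\tau=\sigma-x.$$

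The reference corresponds to $I=w=0$ and $\sigma=k\beta\tau$.

Let $f(\sigma)$ be $C^1$ and piecewise $C^2$, and set $I=f$, $w=-kf_\sigma/2$. If $f,f_\sigma,f_{\sigma\sigma}$ are small, then $d\tau/d\sigma$ is close to $1/(k\beta)$. The curve can then be parametrized by $t$, and (2.1) defines $u$ and $v$. The quantities $x,y,u,v$ are smooth functions of $(\sigma,f,f_\sigma,f_{\sigma\sigma})$ and reduce to the reference values for $f\equiv0$. Hence $0<H_j<\overline H_j$ and $\ell=0$. Moreover $I'=-kuf_\sigma=2uw$, so $S=0$ by (3.1).

The end data prescribe $\sigma,f,f_\sigma$ at two points, with $|f|\le m^2$ and $|f_\sigma|\le Cm$. The two values of $\sigma$ differ by at least $k\beta|J|-Cm$. At each end, join these data to $f=f_\sigma=0$ by a cubic on a $\sigma$-interval of length $Nm$, with $N\ge1$. Put $f=0$ in between. With $C$ independent of $N$,

$$|f|\le CNm^2,\qquad|f_\sigma|\le Cm,\qquad|f_{\sigma\sigma}|\le C/N.$$

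Fix $N$ large, then $m_0$ small, and then $N_0$ so large that the two intervals do not overlap. The resulting schedule has $\rho\le Cm$, and $\rho=0$ outside a set of measure $Cm$. Since $\Lambda=uI^2/4$ and $|\Gamma|\le C\rho^2$, the estimate follows. $\square$

For these schedules $\int\Lambda\,dt=\frac1{4k}\int f^2d\sigma$, while the power bounds restrict $f_{\sigma\sigma}$. This is how Fuller's problem enters the model.

### 3.2. Existence and location of the solutions

**Theorem 2.** *For small $\varepsilon$ and $|\delta|$, problem $(P)$ has a solution, and every solution has the following properties.*

*(i) $\max_{[0,T]}(|I|+|Y|)+\int_0^T(S^2+\ell)\le C(\varepsilon+\sqrt{|\delta|})$.*

*(ii) If $\delta=0$, then $\rho=0$ on $[C\varepsilon,T-C\varepsilon]$.*

*(iii) If $\delta\ne0$, every subinterval of $[T/3,2T/3]$ of length $C\sqrt{|\delta|}$ contains a point where $\rho\le C\sqrt{|\delta|}$.*

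**Proof.** Lemma 3 shows that $\Theta\neq\emptyset$. Its members are uniformly Lipschitz. The power bounds can be written as $xu\le\overline H_1$, $M_1u\ge\underline H_1$, and similarly for $v$, so they pass to uniform limits. The function

$$H=\min\{xu,M_1u\}+\min\{yv,M_2v\}$$

is concave in $(u,v)$. By (H2) the integrand equals $\frac12((D-H)^+)^2$, which is convex in $(u,v)$. Tonelli's lower semicontinuity theorem gives a solution.

Let $J$ and $m$ be as in Lemma 3, and suppose that a solution has $\rho\le m$ at the ends of $J$. Compare it on $J$ with the schedule of that lemma. The terms in $W_\delta$ cancel, and Lemmas 1 and 2 give

$$\int_J(S^2+\ell+\rho^4)\le C\Big(m^5+|\delta|m^3+|\delta|\int_J\rho^2\Big).$$

By Young's inequality and $|\delta|m^3\le m^5+\delta^2|J|$, there is a constant $C_1$ such that

$$\int_J(S^2+\ell+\rho^4)\le C_1\big(m^5+\delta^2|J|\big).\tag{3.5}$$

Taking $J=[0,T]$ and $m=\varepsilon$ proves the integral estimate in (i). It also settles the case $\varepsilon=\delta=0$, which we now exclude.

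Put $C_2=(2C_1)^{1/4}$ and $N_1=\max\{2N_0,64C_1\}$. For $r>0$ with $C_2\sqrt{|\delta|}\le r\le m_0/2$, we claim that

$$\rho\ge r\ \text{on } J\ \text{ and }\ \rho\le2r\ \text{at its ends}\quad\Longrightarrow\quad|J|\le N_1r.\tag{3.6}$$

Indeed, either $|J|<2N_0r$, or (3.5) gives $r^4|J|\le32C_1r^5+\frac12r^4|J|$.

Let $r_0=\max\{\varepsilon,C_2\sqrt{|\delta|}\}$. We may assume $r_0\le m_0/2$ and $3N_1r_0<T$. For those $n\ge0$ with $r_n:=2^{-n}r_0\ge C_2\sqrt{|\delta|}$, put $Z_n=\{t:\rho(t)\le r_n\}$. The set $Z_0$ contains $0$ and $T$.

We show by induction that $Z_n$ is nonempty and that its first and last points lie within $N_1(r_0-r_n)$ of $0$ and $T$. Apply (3.6) with $r=r_n$ between the first and last points of $Z_{n-1}$. These are more than $N_1r_n$ apart, so $Z_n\ne\emptyset$. Applying (3.6) between the first points of $Z_{n-1}$ and $Z_n$ shows that they differ by at most $N_1r_n=N_1(r_{n-1}-r_n)$. The same holds for the last points, which completes the induction.

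By (3.6), every gap between points of $Z_n$ has length at most $N_1r_n$. For $n=0$, this and the Lipschitz bounds prove (i). In general, $Z_n$ meets every subinterval of $[N_1r_0,T-N_1r_0]$ longer than $N_1r_n$. If $\delta=0$, letting $n\to\infty$ gives (ii). If $\delta\neq0$, the last allowed $n$ gives (iii). $\square$

### 3.3. Coordination of the two plants

**Theorem 3.** *For small $\varepsilon$ and $|\delta|$, every solution satisfies $c\le H_1\le\overline H_1-c$ and $H_2\ge0$ a.e. There are Lipschitz functions $\mu_1,\mu_2\ge c$ such that, with $\varphi=\mu_1-\mu_2$, a.e.*

$$D-H=\mu_1,\qquad\mu_2'=-\frac{\mu_2u}{y},\qquad H_2=\begin{cases}\overline H_2&\text{if }\varphi>0,\\0&\text{if }\varphi<0.\end{cases}\tag{3.7}$$

*In particular, $S$ has the Lipschitz representative $D-\mu_1-y$. Furthermore,*

$$\varphi'=aS-\frac\varphi x,\qquad S'=\frac{\kappa u}{y}-\delta+\frac Sy-\varphi',\tag{3.8}$$

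*where*

$$a=\frac{\mu_2}{xy},\qquad\kappa=\mu_2-x-y=\delta\tau-I-S-\varphi.\tag{3.9}$$

**Proof.** Take the powers $h_j\in[\underline H_j,\overline H_j]$ as controls. The dynamics are continuous in the controls and smooth in the state, so Pontryagin's principle applies. There are multipliers $\lambda_0\ge0$ and $p=(p_1,p_2)$, not all zero, such that $(H_1,H_2)$ minimizes

$$\frac{\lambda_0}{2}(D-h_1-h_2)^2+p_1\Big(\frac{h_1^+}{x}-\frac{h_1^-}{M_1}\Big)+p_2\Big(\frac{h_2^+}{y}-\frac{h_2^-}{M_2}\Big)\tag{3.10}$$

for a.e. $t$, and

$$p_1'=-\frac{kp_1u^+}{x}+\frac{p_2v^+}{y},\qquad p_2'=-\frac{p_2v^+}{y}.\tag{3.11}$$

Consider any sequence of solutions and multipliers with $(\varepsilon,\delta)\to0$, normalized by $\lambda_0+\|p\|_\infty=1$. By (3.11), a subsequence of the multipliers converges uniformly. By Theorem 2(i), the heads converge uniformly to the reference heads, $(u,v)\to(\beta,2\beta)$ weakly, and $H=S+y-\ell\to\beta\tau$ in $L^2$.

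The minimum value of (3.10) is $\frac12\lambda_0(D-H)^2+p_1u+p_2v$. Compare it with the value at any fixed $h$, integrate over any interval, and pass to the limit. It follows that $(H_1^*,H_2^*)$ minimizes the limit of (3.10) at every time. Since $0<H_j^*<\overline H_j$, the limit multipliers satisfy

$$p_1/x^*=p_2/y^*=\lambda_0(1-\beta)\tau,$$

and hence $\lambda_0>0$.

For small $\varepsilon$ and $|\delta|$ we may therefore take $\lambda_0=1$, and then $\mu_1:=p_1/x$ and $\mu_2:=p_2/y$ are uniformly close to $(1-\beta)\tau$. Thus (3.10) is uniformly close to

$$\tfrac12(\tau-h_1-h_2)^2+(1-\beta)\tau\Big[h_1+h_2+\Big(1-\frac{x^*}{M_1}\Big)h_1^-+\Big(1-\frac{y^*}{M_2}\Big)h_2^-\Big].$$

The minimizers of this function have $h_j\ge0$ and $h_1+h_2=y^*$. By (H2), they satisfy $h_1\in[y^*-\overline H_2,y^*]\subset(0,\overline H_1)$. Compactness gives $c\le H_1\le\overline H_1-c$.

Differentiating (3.10) in $h_1$ now gives $D-H=\mu_1$. At the minimizer, the slope in $h_2$ is $-\varphi$ on the generating branch. On the pumping branch it is $\mu_2y/M_2-\mu_1<0$. This proves $H_2\ge0$ and the switching rule.

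Since $u,v\ge0$, we have $H=G$. Equations (2.1) and (3.11) give

$$\mu_1'=\frac{\mu_2v-\mu_1}{x},\qquad\mu_2'=-\frac{\mu_2u}{y}.$$

Their difference is the first equation of (3.8). For the second, differentiate $S=D-\varphi-\mu_2-y$ and substitute $v=1+(S-xu)/y$. The same expression for $S$ gives (3.9). $\square$

## 4. Loss of smooth transition

In this section $\varepsilon$ and $|\delta|$ are sufficiently small. Note that $u\ge c$ by Theorem 3. We repeatedly use the fact that the derivative of a Lipschitz function vanishes a.e. on its zero set. Applied to (3.8), it gives

$$S=0\quad\text{and}\quad\kappa u=\delta y\qquad\text{a.e. on }\{\varphi=0\}.\tag{4.1}$$

We also use $\zeta=-X/k-Y$, which satisfies $|\zeta|\le C\rho$ and $\zeta'=v-2\beta$. By (H2),

$$\zeta'\ge c\ \text{ where }H_2=\overline H_2,\qquad\zeta'\le-c\ \text{ where }H_2=0.\tag{4.2}$$

**Theorem 4.** *If $\varepsilon=0$, $\delta\le0$ and $|\delta|$ is small, then $z^*$ is the only solution of $(P)$.*

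**Proof.** Let $q$ be a solution. Its functions $I$ and $Y$ vanish at $0$ and $T$. Write $\simeq$ for equality up to an error bounded by

$$C\int_0^T\big(|Y|^3+|YI|+|YS|+I^2\big).$$

Since $u-\beta=(2Y'-I')/k$, integration by parts gives

$$\int uY^2=\beta\int Y^2+\frac2k\int IYY'\simeq\beta\int Y^2.$$

Using also (3.1) and $\tau/y=1/\beta+O(|Y|)$,

$$\frac12\int\tau I(u-\beta)=\frac1k\int(I-\tau I')Y-\frac1{4k}\int I^2\simeq\frac{2}{k\beta^2}\int uY^2\simeq\frac2{k\beta}\int Y^2.$$

On the other hand, $\int Q\simeq\frac1{k\beta}\int Y^2$. Hence $-\int\Gamma\simeq\frac1{k\beta}\int Y^2$. By Theorem 2(i), $Y$ is uniformly small, so Young's inequality yields $-\int\Gamma\ge-C\int(S^2+I^2)$. Lemma 1 now gives

$$0\ge F(q)-F(z^*)=\int\Lambda-|\delta|\int\Gamma\ge(c-C|\delta|)\int(S^2+I^2).$$

Thus $S=I=0$, and (3.1) gives $Y=0$. $\square$

**Theorem 5.** *Let $\delta=0$ and let $\varepsilon>0$ be small. For every solution $q$ there is a sequence of disjoint open intervals, converging monotonically to a time $t^*\in(0,T)$, on which the lower plant is alternately shut down and at full power. In particular, $q_2'$ has infinite variation, and no solution of $(P)$ is piecewise $C^1$.*

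**Proof.** By (4.1) and (3.9), $I=0$ a.e. on $\{\varphi=0\}$. Then $I'=0$ a.e. on that set, and (3.1) gives $Y=0$. Hence

$$\rho=\zeta=\zeta'=0\qquad\text{a.e. on }\{\varphi=0\}.\tag{4.3}$$

By Theorem 2(ii), there is a maximal interval $[t_-,t_+]\supset[T/3,2T/3]$ on which $\rho=0$. The powers there equal $H_j^*$, so $S=\varphi=0$ on it. Since $\varepsilon>0$, either $t_+<T$ or $t_->0$.

Suppose that $t^*:=t_+<T$. We claim that $\varphi$ takes both signs on every interval $J=(t^*,t^*+\eta)\subset[0,T]$.

Assume first that $\varphi\ge0$ on $J$. By (3.7), (4.2) and (4.3), $\zeta$ is nondecreasing on $J$, and $\zeta(t^*)=0$. If $\zeta(t)=0$ for some $t\in J$, then $\varphi=0$ on $(t^*,t)$. Then $\rho=0$ there, contrary to maximality. So $\zeta>0$ on $J$. By (4.3), $\varphi>0$ a.e. on $J$, and therefore $H_2=\overline H_2$ a.e. on $J$. In the same way, if $\varphi\le0$ on $J$, then $H_2=0$ a.e. on $J$.

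In either case $v=H_2/y$ and $u=(S+y-H_2)/x$ are continuous on $J$, with limits $v_0$ and $u_0>0$ at $t^*$. Since $S(t^*)=0$, at that time

$$x(u_0-\beta)+y(v_0-2\beta)=0.$$

With $s=t-t^*$, we have

$$Y=\gamma s+o(s),\qquad\gamma=(u_0-\beta)-(v_0-2\beta).$$

In the first case $v_0>2\beta$, so $\gamma<0$. In the second case $v_0=0$, so $\gamma>0$.

Equations (3.1), (3.8) and (3.9) give

$$I'=-\frac{2u}{\beta y}Y+O(|I|+|S|),\qquad S'=-\frac uyI+O(|S|+|\varphi|),\qquad\varphi'=aS+O(|\varphi|).$$

All three functions vanish at $t^*$, so by Gronwall's inequality they are $O(s^2)$. The last two equations improve this to $S,\varphi=O(|s|^3)$, and then to $\varphi=O(s^4)$. Integrating successively, with coefficients evaluated at $t^*$,

$$I\sim-\frac{\gamma u_0}{\beta y}s^2,\qquad S\sim\frac{\gamma u_0^2}{3\beta y^2}s^3,\qquad\varphi\sim\frac{a\gamma u_0^2}{12\beta y^2}s^4.$$

Thus $\varphi$ has the sign of $\gamma$ near $t^*$. This contradicts the assumption in both cases and proves the claim.

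If $t_->0$, argue on the left of $t^*=t_-$. The sign of $\zeta$ is reversed, but again $\zeta\ne0$, and the same expansions hold for $s<0$.

Finally, choose components of $\{\varphi\ne0\}$ of alternating sign that approach $t^*$, and apply (3.7). On them, $q_2'$ is alternately zero and greater than $2\beta$. $\square$

Theorem 5 needs the exact critical slope. The next result holds on an open set of slopes and boundary data, which includes the reference boundary data.

**Theorem 6.** *There are $\varepsilon_0,\delta_0,c,C>0$ such that, for $0\le\varepsilon\le\varepsilon_0$ and $0<\delta\le\delta_0$, every solution $q$ has the following properties.*

*(i) $H_2\in\{0,\overline H_2\}$ a.e. on $[0,T]$.*

*(ii) On every subinterval of $[T/3,2T/3]$ of length $C\sqrt\delta$, both values are taken on sets of positive measure.*

*Consequently, every representative of $q_2'$ has at least $c\,\delta^{-1/2}$ points of discontinuity.*

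**Proof.** (i) Suppose that $0<H_2<\overline H_2$ on a set of positive measure. We first show that this then holds on an interval, and afterwards we lower the cost on that interval.

By (3.7) and (4.1), there is $t_0\in(0,T)$ at which

$$\varphi=S=0,\qquad\kappa u=\delta y,\qquad xu=y-H_2,\qquad0<H_2<\overline H_2.$$

In particular $\kappa(t_0)>0$. Define the Lipschitz functions

$$g_+=\frac{\kappa\,(S+y-\overline H_2)}{xy}-\delta,\qquad g_-=\frac{\kappa\,(S+y)}{xy}-\delta .$$

On a small interval $J$ around $t_0$ we have $\kappa>0$ and $g_+<0<g_-$. For the rest of part (i), constants may depend on $q$ and $J$. Put

$$V=\tfrac12aS^2-g_+\varphi^++g_-\varphi^-\ \ge\ c\,(S^2+|\varphi|).$$

Where $\pm\varphi>0$, we have $V=\frac12aS^2-g_\pm\varphi$. There (3.7) and (3.8) give

$$S'=g_\pm+O(|S|+|\varphi|),\qquad\varphi'=aS+O(|\varphi|).$$

The terms $aSg_\pm$ cancel in $V'$, so $|V'|\le CV$. On $\{\varphi=0\}$ we have $V=0$ a.e. by (4.1), and so $V'=0$ a.e. Since $V(t_0)=0$, Gronwall's inequality gives $\varphi=S=0$ throughout $J$.

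On $J$ we thus have $u=\delta y/(\delta\tau-I)$ and $v=1-xu/y$. The heads solve a smooth differential equation, so $q$ is smooth there. The inequalities $g_+<0<g_-$ give $0<H_2<\overline H_2$ on $J$. Write $\mu=\mu_1=\mu_2$ and $\nu=x/y$. Then

$$\mu'=-\mu u/y,\qquad y\nu'=1+\nu-u(k+\nu+\nu^2).\tag{4.4}$$

For a smooth $\eta$ with compact support in the interior of $J$, define

$$\xi_1=\frac{y\eta'}{x+y},\qquad\xi_2=\frac\eta y-\nu\xi_1 .$$

For small $|e|$, the schedule $q+e\xi$ is admissible and both plants generate on $J$. Its total power there is $H+eG_1+e^2G_2$, where

$$G_1=x\xi_1'+y\xi_2'-ku\xi_1+v(\xi_1-\xi_2),\qquad G_2=-k\xi_1\xi_1'+(\xi_1-\xi_2)\xi_2'.$$

Since $x\xi_1+y\xi_2=\eta$ and $v=1-\nu u$, we have $G_1=\eta'-u\eta/y$. The coefficient of $e^2$ in $F(q+e\xi)$ is

$$F_2=\int_J\big(\tfrac12G_1^2-\mu G_2\big),$$

and minimality requires $F_2\ge0$. Integration by parts and the first equation of (4.4) give

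$$-\int_J\mu G_2=\int_J\Big[\frac{\mu u}{2y}(k\xi_1^2+\xi_2^2)+\frac\mu2\Big(\nu'+\frac{u\nu}{y}\Big)\xi_1^2-\mu\xi_1\Big(\frac\eta y\Big)'\Big].$$

Now use the second equation of (4.4). Up to an error $O\big(\int_J(|\eta\eta'|+\eta^2)\big)$, the coefficient $F_2$ equals

$$\int_J\Big[\frac{\eta'^2}{2}+\frac{\mu(x+y)}{2y^2}\xi_1^2-\frac\mu y\xi_1\eta'\Big]=-\int_J\frac{\kappa\,\eta'^2}{2(x+y)}.$$

Take $\eta=n^{-1}\chi(t)\sin nt$, with a fixed nonzero cutoff function $\chi$. As $n\to\infty$, the error tends to zero and the last expression has a negative limit. This contradicts $F_2\ge0$.

(ii) Suppose that $H_2$ is a.e. constant on an interval $J\subset[T/3,2T/3]$. Unless $|J|\le C\sqrt\delta$ already, Theorem 2(iii) gives points $t_1<t_2$ of $J$, within $C\sqrt\delta$ of its respective ends, at which $|\zeta|\le C\sqrt\delta$. By (i) and (4.2),

$$c\,(t_2-t_1)\le|\zeta(t_2)-\zeta(t_1)|\le C\sqrt\delta .$$

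Hence $|J|\le C\sqrt\delta$ in all cases. Enlarging $C$ proves (ii).

Finally, $q_2'$ is a.e. either zero or greater than $2\beta$. It therefore has no continuous representative on any open interval as in (ii). The middle third contains at least $c\,\delta^{-1/2}$ disjoint such intervals. $\square$

The power bounds alone do not cause this behavior. For a single plant with head $x<M$, and multipliers $\lambda_0=1$ and $p\ge0$, the analogue of (3.10) has a unique minimizer. It is the projection of $(D-p/x)^+-(D-p/M)^-$ onto the allowed interval, which is Lipschitz in time. For the two plants, the total power $H=D-\mu_1$ is still Lipschitz, and only its division between them oscillates.

## 5. Application to a hydrothermal system

Take $\Psi(P)=P^2/2$, $T=1$, $P_d(t)=(1+\delta)(80-t)$ and $i=1/6$, with the following plants.

| Plant | $B_j$ | $A_j^*$ | $M_j$ | $\underline H_j$ | $\overline H_j$ | $b_j^*$ |
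|---|---|---|---|---|---|---|
| Upper | 6 | 40 | 44 | −11 | 24 | 1/4 |
| Lower | 1 | 20 | 22 | −11 | 15 | 1/2 |

Here $k=6$, $\beta=1/4$ and $\theta=80$. Each pumping factor is $1.10$ times the initial head, which is one of the ratios used in [1].

Let $R=[36,43]\times[18,21.5]$. While the heads remain in $R$, the power bounds give

$$-\tfrac14\le u\le\tfrac23,\qquad-\tfrac12\le v\le\tfrac56,\qquad-3\le x'\le\tfrac52,\qquad-\tfrac{13}{12}\le y'\le\tfrac76.$$

Heads starting within $0.1$ of $(40,20)$ therefore cannot reach the boundary of $R$ by time $1$. This proves (H1). On $[0,1]\times R$,

$$\tfrac y2<15<y<24,\qquad I^2\le64<160\le4(44-x)(\tau-39),$$

which is (H2).

With the tabulated data and $P_d=80-t$, the only optimum discharges at the constant rates $1/4$ and $1/2$. After any sufficiently small nonzero change of the volumes $b$, every optimum starts the lower plant infinitely many times. No finite concatenation of $C^1$ arcs is then optimal.

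If instead the demand is multiplied by $1+\delta$, with $\delta>0$ small, any concatenation that produces an optimum needs at least $c\,\delta^{-1/2}$ arcs. Thus the number of arcs is unbounded over a bounded family of affine demands, with the plants, horizon and volumes all fixed.

## 6. Conclusions and future perspectives

The continuity of the optimal discharge does not extend from one plant to two plants in cascade, even in the weakened form of piecewise continuity. Under (H1), (H2) and $B_1>2B_2$, and near the reference data, chattering occurs at the demand slope $-(B_1i)^2/B_2$. Just beyond that slope, the number of switchings is at least of order $\delta^{-1/2}$. A general existence theory for cascades must therefore use a class larger than the piecewise $C^1$ functions.

We have not proved a matching upper bound in Theorem 6. For $\delta<0$, we have determined the solution only at the reference data. Both questions remain open here, as does the effect of a travel time for the water between the reservoirs.

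## References

[1] L. Bayón, J.M. Grau, M.M. Ruiz, P.M. Suárez, A constrained and non-smooth hydrothermal problem, Appl. Math. Comput. 209 (2009) 10–18.

[2] L. Bayón, J.M. Grau, M.M. Ruiz, P.M. Suárez, Optimization of a pumped-storage fixed-head hydroplant: the bang-singular-bang solution, Math. Probl. Eng. 2011 (2011), Article ID 561592.

[3] L. Bayón, J.M. Grau, M.M. Ruiz, P.M. Suárez, Cyclic coordinate descent in hydrothermal nonsmooth problems, Numer. Algorithms 59 (2012) 227–247.

[4] A. Korobeinikov, A. Kovacec, M. McGuinness, M. Pascoal, A. Pereira, S. Vilela, Optimizing the profit from a complex cascade of hydroelectric stations with recirculating water, Mathematics-in-Industry Case Studies J. 2 (2010) 111–133.

[5] A.T. Fuller, Study of an optimum non-linear control system, J. Electron. Control 15 (1963) 63–71.

[6] M.I. Zelikin, V.F. Borisov, Theory of Chattering Control with Applications to Astronautics, Robotics, Economics, and Engineering, Birkhäuser, Boston, 1994.

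[7] H.J. Kelley, R.E. Kopp, H.G. Moyer, Singular extremals, in: G. Leitmann (Ed.), Topics in Optimization, Academic Press, New York, 1967, pp. 63–101.

[8] M. Fliess, J. Lévine, P. Martin, P. Rouchon, Flatness and defect of non-linear systems: introductory theory and examples, Int. J. Control 61 (1995) 1327–1361.
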